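# SHORT PROOFS OF TWO CONNECTEDNESS THEOREMS FOR NONCONVEX VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give short proofs of the two connectedness theorems of Anh, Anh, Duoc, Khanh, and Thu for vector equilibrium problems. In both theorems, the constraint set is compact and connected, and the bifunction $f$ is cone-continuous and vanishes on the diagonal. First, we show that the weakly efficient solution set is nonempty and connected if $f$ satisfies the strict pseudo triangle inequality and every set $\{z: f(x,z)\preccurlyeq 0\}$ is connected. The last assumption is strictly weaker than the original natural quasi connected convexity, and the proof uses neither scalarization nor semicontinuity of solution mappings. Then, we deduce the theorem on strongly efficient solutions from the real-valued case, under its original assumptions of triangle inequality, downward directedness, and natural quasi connected convexity.

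**Keywords.** Connectedness; Domination property; Equilibrium problem; Lower level set; Pseudo triangle inequality.

## 1. Introduction

The connectedness of solution sets is a classical topic in vector optimization and in the theory of vector equilibrium problems. The usual method goes back at least to Naccache [1] and Warburton [2]. One writes the solution set as a union of solution sets of scalar problems, and proves that these are connected and depend upper semicontinuously on a parameter. A theorem on images of connected sets then gives the conclusion.

We briefly review some works that rely on scalarization. In [3], Gong treated monotone convex equilibrium problems by means of linear functionals. In [4], Xu and Zhang used nonlinear scalar problems for strong vector equilibrium problems in finite dimensions. More recently, Jiménez [5] applied the oriented distance to set optimization, and Hieu [6] handled convex polynomial multiobjective problems without boundedness.

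The closest work is that of Anh *et al.* [7], who removed convexity and monotonicity from the equilibrium problem. On a compact connected set, they proved that the weakly efficient solution set [7, Theorem 4.2] and the strongly efficient solution set [7, Theorem 4.4] are nonempty and connected, under triangle-type, generalized convexity, and further conditions recalled in Section 4. Their first proof follows the method above, with the Hiriart-Urruty oriented distance as the scalarization. Their second proof needs a separate existence theorem and another upper semicontinuous solution mapping. We know of no other proofs of these two theorems.

Our aim is to prove both theorems at full strength with fewer tools. Our contribution is twofold. First, we prove the weak theorem by one finite covering argument and three applications of the definition of connectedness. Of the generalized convexity assumed in [7], this proof needs only the connectedness of the sets $\{z: f(x,z)\preccurlyeq 0\}$. It therefore applies even when the scalar problems of [7] have disconnected solution sets. Second, we obtain the strong theorem, including existence, from the real-valued case of the weak one. Apart from elementary topology, the only result that we import is the Hahn–Banach separation theorem, and it is used only for the strong theorem.

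## 2. Preliminaries

Throughout, $\mathscr X$ is a nonempty compact subset of a real normed space, and its subsets are called open or closed relative to $\mathscr X$. The real normed space $\mathbb Y\neq\{0\}$ is ordered by a closed convex pointed cone $\mathscr C$ with nonempty interior. We write
$$u\preccurlyeq v\iff v-u\in\mathscr C,\qquad u\prec v\iff v-u\in\operatorname{int}\mathscr C .$$
Since $0\notin\operatorname{int}\mathscr C$ and $\mathscr C+\operatorname{int}\mathscr C\subset\operatorname{int}\mathscr C$, the relation $\prec$ is irreflexive and transitive, and each of $u\prec v\preccurlyeq w$ and $u\preccurlyeq v\prec w$ implies $u\prec w$.

**Definition 2.1.** A set $S$ is *connected* if any two closed sets that cover $S$ and both meet $S$ have a common point in $S$.

In a metric space, this is equivalent to the definition used in [7]: whenever two disjoint open sets cover $S$, one of them contains $S$.

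**Definition 2.2.** [8, Definition 5.1, page 22] A mapping $g$ from a topological space to $\mathbb Y$ is *$\mathscr C$-continuous* if, for each point $p$ and each neighborhood $V$ of $g(p)$, one has $g(q)\in(V+\mathscr C)\cap(V-\mathscr C)$ for all $q$ near $p$.

For a bifunction $f:\mathscr X\times\mathscr X\to\mathbb Y$ and a set $D\subset\mathscr X$, we put
$$D^{\preccurlyeq}:=\{x\in\mathscr X: f(x,d)\preccurlyeq0\text{ for some }d\in D\},$$
$$D^{\prec}:=\{x\in\mathscr X: f(x,d)\prec0\text{ for some }d\in D\}.$$

**Lemma 2.1.** *If $f$ is $\mathscr C$-continuous on $\mathscr X\times\mathscr X$, then*

(a) *$\{(x,z): f(x,z)\preccurlyeq v\}$ is closed for each $v\in\mathbb Y$;*

(b) *$D^{\preccurlyeq}$ is closed for each closed set $D$;*

(c) *$D^{\prec}$ is open for each set $D$.*

*Proof.* The open set $V=\mathbb Y\setminus(v-\mathscr C)$ satisfies $V+\mathscr C\subset V$, so $f^{-1}(V)$ is open. This is (a). Statement (b) follows because $D^{\preccurlyeq}$ is a projection of the compact set $\{(x,d)\in\mathscr X\times D: f(x,d)\preccurlyeq0\}$. Finally, $V=-\operatorname{int}\mathscr C$ satisfies $V-\mathscr C\subset V$. Hence each set $\{x: f(x,d)\prec0\}$ is open, and so is their union $D^{\prec}$. □

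## 3. Mappings with Connected Lower Level Sets

In this section, we recall two notions from [7] and verify the one implication that we need.

**Definition 3.1.** [7, Definitions 3.3(c) and 3.4(c)] A mapping $g:\mathscr X\to\mathbb Y$ is called

(a) *naturally quasi connected $\mathscr C$-convex* if any two points $z_1,z_2\in\mathscr X$ lie in a connected set $K\subset\mathscr X$ such that
$$\forall z\in K,\ \exists s\in[0,1]:\quad g(z)\preccurlyeq(1-s)g(z_1)+sg(z_2);$$

(b) *$0$-lower level quasi connected $\mathscr C$-convex* if $\{z\in\mathscr X: g(z)\preccurlyeq0\}$ is connected.

**Remark 3.1.** Property (a) implies property (b). Indeed, if $g(z_1)\preccurlyeq0$ and $g(z_2)\preccurlyeq0$, then $g\preccurlyeq0$ on $K$, because $\mathscr C$ is a convex cone. So any two points of the level set lie in a connected subset of it.

## 4. Existence and Connectedness of Weakly and Strongly Efficient Solutions

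We now turn to the vector equilibrium problem given by $\mathscr X$ and $f:\mathscr X\times\mathscr X\to\mathbb Y$.

**Definition 4.1.** [7, Definition 4.1] The *weakly* and *strongly efficient solution sets* are
$$\operatorname{WEff}(\mathscr X,f):=\{x\in\mathscr X:\text{ no }z\in\mathscr X\text{ satisfies }f(x,z)\prec0\},$$
$$\operatorname{SEff}(\mathscr X,f):=\{x\in\mathscr X: 0\preccurlyeq f(x,z)\text{ for all }z\in\mathscr X\}.$$

**Definition 4.2.** [7, Definition 4.2 and Theorem 4.1] The bifunction $f$ has the *$\operatorname{int}\mathscr C$-pseudo triangle inequality property* if
$$f(y,z)\prec0\ \Longrightarrow\ f(x,z)\prec f(x,y),\qquad\forall x,y,z\in\mathscr X.\tag{4.1}$$

We begin with existence, in the form of a domination property: each nonsolution is strictly dominated by a solution.

**Theorem 4.1.** *Let $\mathscr X$ be nonempty and compact, and let $f$ be $\mathscr C$-continuous and satisfy (4.1). Then $E:=\operatorname{WEff}(\mathscr X,f)$ satisfies*
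$$\mathscr X\setminus E=E^{\prec}.\tag{4.2}$$
*In particular, $E$ is nonempty and compact.*

*Proof.* By definition, $E^{\prec}$ misses $E$. Conversely, let $x\notin E$, and choose $w$ with $f(x,w)\prec0$. The set
$$K:=\{y\in\mathscr X: f(x,y)\preccurlyeq f(x,w)\}$$
contains $w$ and is compact by Lemma 2.1(a). Since $f(x,\cdot)\prec0$ on $K$, it suffices to show that $K$ meets $E$.

Suppose that it does not. Then each $y\in K$ admits $z\in\mathscr X$ with $f(y,z)\prec0$, and $z\in K$ by (4.1). Thus the open sets $\{z\}^{\prec}$, $z\in K$, cover $K$, and so $K\subset F^{\prec}$ for some nonempty finite set $F\subset K$. By (4.1) again, each $y\in F$ admits $z\in F$ with $f(x,z)\prec f(x,y)$. This is impossible, because the finite set $f(x,F)$ has a $\prec$-minimal element. Hence (4.2) holds.

Finally, (4.2) shows that $E$ is closed, by Lemma 2.1(c), and that $E$ is nonempty, since $\emptyset^{\prec}=\emptyset\ne\mathscr X$. □

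**Remark 4.1.** The finite covering argument is that of Bergstrom [9] and Walker [10] for acyclic relations. Domination properties are classical in vector optimization; see [8].

The next theorem is our main result.

**Theorem 4.2.** *Let $\mathscr X$ be nonempty, compact, and connected. Assume that*

(i) *$f$ is $\mathscr C$-continuous on $\mathscr X\times\mathscr X$, and $f(x,x)=0$ for all $x\in\mathscr X$;*

(ii) *$f$ satisfies (4.1);*

(iii) *$L(x):=\{z\in\mathscr X: f(x,z)\preccurlyeq0\}$ is connected for all $x\in\mathscr X$.*

*Then $\operatorname{WEff}(\mathscr X,f)$ is nonempty, compact, and connected.*

By Remark 3.1, assumption (iii) holds if each $f(x,\cdot)$ is naturally quasi connected $\mathscr C$-convex. That case is [7, Theorem 4.2].

*Proof.* By Theorem 4.1, $E:=\operatorname{WEff}(\mathscr X,f)$ is nonempty and compact. Let $E=A\cup B$, where $A$ and $B$ are nonempty and closed. We must show that $A\cap B\neq\emptyset$.

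Since $f$ vanishes on the diagonal, $D\cup D^{\prec}\subset D^{\preccurlyeq}$ for every $D\subset\mathscr X$. By (4.2), we have $\mathscr X=A\cup B\cup A^{\prec}\cup B^{\prec}$, and hence
$$\mathscr X\setminus A^{\prec}\subset A\cup B^{\preccurlyeq}.\tag{4.3}$$
Moreover, if $z\in L(x)$ and $f(z,d)\prec0$, then $f(x,d)\prec f(x,z)\preccurlyeq0$ by (4.1). So, for every $D\subset\mathscr X$,
$$x\notin D^{\prec}\ \Longrightarrow\ L(x)\subset\mathscr X\setminus D^{\prec}.\tag{4.4}$$
We now apply Definition 2.1 three times. All the covering sets are closed by Lemma 2.1.

**Step 1.** The sets $A^{\preccurlyeq}$ and $B^{\preccurlyeq}\setminus A^{\prec}$ cover $\mathscr X$ by (4.3), and they contain $A$ and $B$, respectively. Since $\mathscr X$ is connected, they have a common point $x$.

**Step 2.** As $x\in A^{\preccurlyeq}\cap B^{\preccurlyeq}$, the set $L(x)$ meets both $A$ and $B\subset B^{\preccurlyeq}$. As $x\notin A^{\prec}$, (4.4) and (4.3) give $L(x)\subset A\cup B^{\preccurlyeq}$. Since $L(x)$ is connected, there is a point $a\in A\cap B^{\preccurlyeq}$.

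**Step 3.** The set $L(a)$ contains $a\in A$ and meets $B$. As $a\notin E^{\prec}$, (4.4) and (4.2) give $L(a)\subset E=A\cup B$. Since $L(a)$ is connected, $A\cap B\ne\emptyset$. □

**Remark 4.2.** Two general ideas behind this proof come from the theory of ordered spaces. Schmeidler [11] combined closed weak sections with open strict sections on a connected space to prove the completeness of preferences. Wallace and Ward deduced topological properties of a compact ordered space from those of its lower sections; see [12].

The following example shows that the assumptions of Theorem 4.2 are strictly weaker than those of [7, Theorem 4.2].

**Example 4.1.** Let $\mathscr X=[-2,1]$, $\mathbb Y=\mathbb R$, and $\mathscr C=\mathbb R_+$. Writing $t^+:=\max\{t,0\}$, we define
$$f(x,z):=z^+-x^+\bigl(1+\sin^2(\pi\min\{z,0\})\bigr).$$
This function is continuous and has the same sign as $z^+-x^+$. Hence $f(x,x)=0$ and $L(x)=[-2,x^+]$. If $f(y,z)<0$, then $y>z^+\ge0$, and so
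$$f(x,z)\le z^+-x^+<y-x^+=f(x,y).$$
Thus Theorem 4.2 applies; in fact, $\operatorname{WEff}(\mathscr X,f)=[-2,0]$.

However, the set of minimizers of $f(1,\cdot)$ is $\{-3/2,-1/2\}$, so $f(1,\cdot)$ is not naturally quasi connected $\mathbb R_+$-convex. The scalarization of [7] is $f$ itself here, and so the solution mapping used there has a disconnected value.

Next, we pass to strongly efficient solutions.

**Definition 4.3.** (see [7, Definition 4.3]) A mapping $g:\mathscr X\to\mathbb Y$ is *$\mathscr C$-downward directed* if any two elements of $g(\mathscr X)$ have a common $\preccurlyeq$-lower bound in $g(\mathscr X)$.

Let $\mathscr C^*$ be the cone of continuous linear functionals on $\mathbb Y$ that are nonnegative on $\mathscr C$. Since $\mathscr C$ is a closed convex cone, the Hahn–Banach separation theorem gives
$$v\in\mathscr C\iff\ell(v)\ge0\ \text{ for all }\ell\in\mathscr C^*.\tag{4.5}$$
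With this fact, we deduce [7, Theorem 4.4] from Theorem 4.2.

**Theorem 4.3.** *Let $\mathscr X$ be nonempty, compact, and connected. Assume that*

(i) *$f$ is $\mathscr C$-continuous on $\mathscr X\times\mathscr X$, and $f(x,x)=0$ for all $x\in\mathscr X$;*

(ii) *$f(x,z)\preccurlyeq f(x,y)+f(y,z)$ for all $x,y,z\in\mathscr X$;*

(iii) *each $f(x,\cdot)$ is $\mathscr C$-downward directed and naturally quasi connected $\mathscr C$-convex.*

*Then $\operatorname{SEff}(\mathscr X,f)$ is nonempty and connected.*

*Proof.* By (4.5), the set $S:=\operatorname{SEff}(\mathscr X,f)$ is the intersection of the sets
$$E_\ell:=\{x\in\mathscr X:\ell(f(x,z))\ge0\text{ for all }z\in\mathscr X\},\qquad\ell\in\mathscr C^*.$$

**Step 1.** Each $E_\ell$ is nonempty, compact, and connected.

Since $\ell$ is continuous, linear, and order preserving, $\ell\circ f$ inherits (i), (ii), and natural quasi connected convexity, with $\mathbb R_+$ in place of $\mathscr C$. The real triangle inequality implies (4.1). Hence Remark 3.1 and Theorem 4.2 apply to $E_\ell=\operatorname{WEff}(\mathscr X,\ell\circ f)$.

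**Step 2.** $E_{\ell+m}\subset E_\ell\cap E_m$ for all $\ell,m\in\mathscr C^*$.

Let $x\in E_{\ell+m}$ and $z\in\mathscr X$. By directedness, there is $w\in\mathscr X$ with $f(x,w)\preccurlyeq f(x,z)$ and $f(x,w)\preccurlyeq f(x,x)=0$. Then
$$\ell(f(x,z))\ge\ell(f(x,w))\ge(\ell+m)(f(x,w))\ge0.$$
So $x\in E_\ell$, and $x\in E_m$ by symmetry.

**Step 3.** We conclude by the standard argument for a directed intersection of compact connected sets.

By compactness, every open set $O\supset S$ contains a finite intersection of the sets $E_\ell$. By Step 2, it therefore contains a single $E_\ell$. In particular $O\neq\emptyset$, and so $S\ne\emptyset$. If $O$ is the union of two disjoint open sets, then one of them contains the connected set $E_\ell$, and hence contains $S$. Thus $S$ is connected. □

Finally, we show that natural quasi connected convexity cannot be replaced in Theorem 4.3 by the connectedness of the sets $L(x)$.

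**Example 4.2.** Let $\mathscr X=[-1,1]$, $\mathbb Y=\mathbb R^2$, $\mathscr C=\mathbb R^2_+$, and
$$f(x,z):=\bigl(|z-x|+|x|-|z|,\ |x|-|z|\bigr).$$
Assumptions (i) and (ii) of Theorem 4.3 hold. The first component is nonnegative, and it vanishes exactly when $x$ lies between $0$ and $z$. Hence $L(x)$ equals $[x,1]$ for $x>0$, $[-1,x]$ for $x<0$, and $[-1,1]$ for $x=0$.

Both components of $f(x,\cdot)$ are minimized at $z=1$ if $x\ge0$, and at $z=-1$ if $x\le0$. So $f(x,\cdot)$ is $\mathscr C$-downward directed. Nevertheless, $\operatorname{SEff}(\mathscr X,f)=\{-1,1\}$ is disconnected.
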